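# Social Network Analysis: A Phase Transition in Likelihood Estimation and Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to detect unusual behavior in a network is to estimate the likelihood of each new observation and compare it with a threshold. I determine how much history this requires when $p$ individuals interact through an unknown Ising model with degree at most $d$ and couplings at most $\beta$. If $(d-1)\tanh\beta<1$, the minimax error of the log-likelihood after $n\ge C\log p$ observations is of order $\sqrt{p/n}$, and it is attained in polynomial time. If $(d-1)\tanh\beta>1$, the error is of order $\sqrt{p/n}+p^{1-o(1)}/n$, even with unlimited computation. The history needed to estimate the log-likelihood within a small multiple of $\sqrt p$ therefore jumps from $\Theta(\log p)$ to $p^{1/2+o(1)}$, exactly at the tree uniqueness threshold. The polynomial lower bound also applies to deciding whether an observation is anomalous. A constant number of expert labels removes it: with feedback, $O(\log p)$ observations suffice at every coupling strength.

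## 1 Introduction

Records of group behavior are usually much wider than they are long. The Enron experiment in Horn's thesis [1], for example, follows 75,511 addresses for 902 days. The thesis offers two tools for such data. The first, FHTAGN [2], assigns a likelihood to each observation (*filtering*) and compares it with a threshold tuned by an expert (*hedging*), but it treats individuals as independent. The second learns their relationships as an Ising model. It avoids the partition function by using a pseudo-likelihood, so it does not supply the likelihood that the first tool needs.

It is natural to ask whether the two tools can be joined when the history is short. At any fixed coupling strength, the graph of a sparse Ising model can be learned from $O(\log p)$ observations [3], [4]. Learning the distribution in total variation takes $\Omega(p)$ observations [5]. Anomaly detection lies between these tasks, because the log-likelihood of an ordinary observation fluctuates on a scale of at least $\sqrt p$, and errors well below that scale rarely change a decision.

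The answer depends on $\beta_c=\operatorname{atanh}(1/(d-1))$:

- For $\beta<\beta_c$, accuracy $\delta\sqrt p$ takes $\Theta(\log p)$ observations, for any fixed $\delta>0$.
- For $\beta>\beta_c$, it takes $p^{1/2+o(1)}$ observations. With $p^{1/2-\epsilon}$ observations, no rule can apply a given likelihood threshold noticeably better than a coin toss in the worst case, even if it knows the graph and all the couplings.
- For every $\beta$, a detector with $O(\log p)$ observations and $O(\log(1/\delta))$ expert labels errs with probability at most $\delta$.

The value $\beta_c$ is known as the point where computing the partition function of a *given* model becomes hard [6]–[9]. In learning, phase transitions have been linked to the failure of particular algorithms [10] and to the computational hardness of learning to sample [11]. The transition here is statistical, and its proof uses no complexity assumption. The problem also differs from that of Block and Shetty [12], who estimate partition functions with access to an unnormalized density ratio. To my knowledge, the minimax rate was not previously known on either side of $\beta_c$.

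Section 2 formalizes the setting. Section 3 constructs the estimators, and section 4 proves the lower bounds. Section 5 applies both to anomaly detection, and section 6 lists what remains open.

## 2 Social Networks with Short Histories

An observation is a vector $x\in\{-1,1\}^p$, with $p\ge2$. Define the Hamiltonian, the distribution and the *score* by

$$H_\theta(x)=\sum_i\theta_ix_i+\sum_{i<j}\theta_{ij}x_ix_j,\qquad \mathbb P_\theta(x)=\frac{e^{H_\theta(x)}}{Z(\theta)},$$

$$S_\theta(x)=-\log \mathbb P_\theta(x)=\log Z(\theta)-H_\theta(x).$$

Fix $d\ge3$, $0<\alpha\le\beta$ and $h>0$. The class $\Theta_p$ consists of the models whose graph has maximum degree at most $d$, with $\alpha\le|\theta_{ij}|\le\beta$ on edges and $|\theta_i|\le h$. The graph is unknown.

Given the other spins, $x_i$ has mean $\tanh\phi_i$, where $\phi_i=\theta_i+\sum_j\theta_{ij}x_j$ is its *local field*. Since $|\phi_i|\le W:=h+d\beta$, both values of $x_i$ have conditional probability bounded away from zero.

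Let $X_1,\dots,X_n$ and a new observation $X$ be independent draws from $\mathbb P_\theta$. The minimax error of filtering is

$$R(n,p)=\inf_{\widehat S}\sup_{\theta\in\Theta_p}\Big(\mathbb E\big[\widehat S(X_1,\dots,X_n,X)-S_\theta(X)\big]^2\Big)^{1/2}.$$

Define $R_Z(n,p)$ in the same way for estimating $\log Z(\theta)$ from $X_1,\dots,X_n$. Estimators may be randomized. Positive constants $c,C$ may change from line to line and depend only on $d,\alpha,\beta,h$, unless stated otherwise.

## 3 Estimating the Likelihood

### 3.1 Outline of Approach

Plugging an ordinary estimate of $\theta$ into $\log Z$ produces a bias of order $p/n$, even for independent spins. I remove this bias by converting the data into independent coin tosses and then averaging $\log Z$ over random *complex* parameters with suitable moments.

Higher-order bias correction is well developed for smooth functionals [13], [14], and complex noise was used for Gaussian means by Stefanski [15]. The use of a zero-free region to control the Taylor series of $\log Z$ comes from Barvinok [16].

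### 3.2 Reduction to Independent Coins

**Lemma 1 (Graph recovery, from Klivans and Meka [4])** *There is a polynomial-time algorithm that recovers the graph of any $\theta\in\Theta_p$ with probability $1-\delta$ from $C\log(p/\delta)$ observations.*

Spend half of the data on Lemma 1, and suppose it succeeds. Associate a coin with each vertex and each edge:

- The coin of vertex $i$ is the spin $x_i$ when all its neighbors equal $1$.
- The coin of edge $ij$, with $i<j$, is the spin $x_i$ when $x_j=-1$ and its other neighbors equal $1$.

There are $M\le Cp$ coins. Their means are $q=\tanh\lambda$, coordinatewise, where

$$\lambda_i=\theta_i+\sum_j\theta_{ij},\qquad \lambda_{ij}=\lambda_i-2\theta_{ij}.$$

Inverting these relations gives $\theta=\Gamma\lambda$ for a known matrix $\Gamma$ whose absolute row and column sums are at most $C$.

Properly color the graph with $d+1$ colors, and split the remaining data into one batch per color. For each coin at vertex $i$, record $x_i$ at the first $2m$ occurrences of the required neighbor pattern in the batch of $i$'s color. Every pattern has probability at least $c$. For a suitable $m=\lfloor cn\rfloor$, all coins therefore receive $2m$ tosses, except with probability $Cpe^{-cn}$.

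For the analysis, complete any short record with artificial tosses of the same coin. The resulting tosses are exactly independent. Indeed, conditioning on the spins outside a color class determines which entries of its batch are recorded and makes those entries independent with the prescribed means.

Let the *pilot* $q_j^0$ be the mean of the first $m$ tosses of coin $j$, clipped to $[-\tanh(W+1),\tanh(W+1)]$.

### 3.3 Removing the Bias

Fix a small constant $\sigma\in(0,1)$. Put $r=\sigma/(6e^3)$ and $k_0=\lfloor mr^2\rfloor$. Let $b_{j,1},\dots,b_{j,m}$ be the last $m$ tosses of coin $j$, each minus $q_j^0$. For $1\le k\le k_0$ define

$$U_{j,k}=\binom mk^{-1}\sum_{t_1<\dots<t_k}b_{j,t_1}\cdots b_{j,t_k},$$

and let $\widetilde U_{j,k}$ be $U_{j,k}$ clipped to $[-(\sigma/6)^k,(\sigma/6)^k]$.

Given the data, draw independent points $\zeta_j=(\sigma/2)e^{\mathrm i\varphi_j}$, where the angle $\varphi_j$ has density

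$$\frac1{2\pi}\Big(1+2\sum_{k=1}^{k_0}\widetilde U_{j,k}(\sigma/2)^{-k}\cos k\varphi\Big).\tag{1}$$

This is nonnegative because $2\sum_{k\ge1}3^{-k}=1$. Moreover, $\mathbb E_\zeta\zeta_j^k$ equals $\widetilde U_{j,k}$ for $1\le k\le k_0$ and vanishes for $k>k_0$.

**Lemma 2 (Estimating holomorphic functions)** *Condition on a pilot with $\|q-q^0\|_\infty\le r/2$. Suppose $G$ is holomorphic near the polydisc $\|z-q^0\|_\infty\le\sigma$ and $|\partial_jG|\le C$ on it for all $j$. Then $\widehat G=\mathbb E_\zeta G(q^0+\zeta)$ satisfies*

$$\mathbb E|\widehat G-G(q)|^2\le C\big(M/m+M^2e^{-cm}\big).$$

*Proof:* Consider one coin, drop its index, and put $\Delta=q-q^0$. Then $U_k=\sum_{i=0}^k\binom ki\Delta^{k-i}V_i$, where $V_0=1$ and $V_i$ is the same symmetric average of the centered tosses. The $V_i$ are orthogonal and $\mathbb EV_i^2\le\binom mi^{-1}$. Since $\binom ki/\binom mi\le(k/m)^i$,

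$$\mathbb EU_k=\Delta^k,\qquad \mathbb EU_k^2\le\Big(\Delta^2+\frac km\Big)^k\le(2r^2)^k,\qquad \operatorname{Var}U_k\le\frac{k^2}m(2r^2)^{k-1}.\tag{2}$$

Clipping is rare, by an estimate for symmetric polynomials of the kind in [17]. Except with probability $2e^{-mr^2/8}$, we have $|\sum_tb_t|\le mr$. In that case, on the circle $|z|=k/(mr)$,

$$\Big|\prod_t(1+zb_t)\Big|\le\exp\Big(\operatorname{Re}z\sum_tb_t+\frac{|z|^2}2\sum_tb_t^2\Big)\le e^{3k}.$$

Cauchy's estimate and $\binom mk\ge(m/k)^k$ give $|U_k|\le(e^3r)^k=(\sigma/6)^k$, so nothing is clipped. By (2) and Cauchy–Schwarz,

$$|\mathbb E\widetilde U_k-\Delta^k|\le C(\sqrt2r)^ke^{-cm}.$$

With the other coordinates fixed in the polydisc, the $k$th Taylor coefficient of $G$ in coordinate $j$ has modulus at most $C\sigma^{1-k}/k$. The $\zeta_j$ are independent unconditionally. Replacing them by the constants $\Delta_j$ one at a time gives

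$$|\mathbb E\widehat G-G(q)|\le CM\Big(e^{-cm}\sum_{k\le k_0}(\sqrt2r/\sigma)^k+\sum_{k>k_0}(r/\sigma)^k\Big)\le CMe^{-cm}.$$

Resampling the last $m$ tosses of coin $j$ changes $\widehat G$ by at most

$$C\sum_{k\le k_0}\frac{\sigma^{1-k}}k\,|U_{j,k}-U'_{j,k}|.$$

By (2), this has $L^2$ norm at most $C/\sqrt m$. The Efron–Stein inequality gives $\operatorname{Var}\widehat G\le CM/m$. ■

### 3.4 Ising Models with Complex Parameters

The next lemma combines Weitz's recursion [6] with the complex contraction method of [18], [19]. I include the proof because all parameters must be allowed to move separately.

**Lemma 3 (Zero-free neighborhood)** *If $\beta<\beta_c$, there is a constant $\rho>0$ such that the following holds for every $\theta\in\Theta_p$. On the complex parameters $\vartheta$ supported on the same graph with $\|\vartheta-\theta\|_\infty<\rho$, the function $\log Z$ extends holomorphically, and its partial derivatives have modulus at most $2$. It can be evaluated within $\delta$ in time polynomial in $p/\delta$.*

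*Proof:* Put

$$f(y,u)=\tfrac12[\log\cosh(u+y)-\log\cosh(u-y)].$$

For real arguments, $|\partial_uf|\le\tanh|y|$. On the strip $|\operatorname{Im}z|\le\pi/4$, the function $\tanh z$ is Lipschitz and has modulus at most $1$. Choose $\kappa$ with $\tanh\beta<\kappa<1/(d-1)$. There is then $\eta_0\in(0,1/4]$ such that

$$|\partial_uf|\le\kappa,\qquad|\partial_yf|\le1$$

whenever $|\operatorname{Im}u|\le\eta_0$ and $y$ is within $\eta_0$ of $[-\beta,\beta]$. Set $\rho=(1-(d-1)\kappa)\eta_0/(2d+1)$.

A *subsystem* is an induced subgraph in which each deleted neighbor $w$ of a vertex $v$ adds $0$ or $\pm\vartheta_{vw}$ to the field at $v$. Let $Z^\pm$ be the parts of its partition function with $x_v=\pm1$. I claim that both are nonzero and that $Z^+/Z^-=e^{2u}$, where $|\operatorname{Im}u|\le2\eta_0$. If $v$ has degree at most $d-1$ in the subsystem, I claim further that $|\operatorname{Im}u|\le\eta_0$. The claim implies $Z^++Z^-\ne0$.

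Induct on the number of vertices. Let $v$ have field $y_v$ and neighbors $w_1,\dots,w_k$. Delete $v$, and add $-\vartheta_{vw_i}$ to the field of $w_i$ for $i\le j$ and $+\vartheta_{vw_i}$ for $i>j$. Call the resulting partition function $Z_j$, which is nonzero by induction. Then $Z^+=e^{y_v}Z_0$ and $Z^-=e^{-y_v}Z_k$. Telescoping $Z_0/Z_k$ gives

$$u=y_v+\sum_{j=1}^kf(\vartheta_{vw_j},u_j).\tag{3}$$

Here $u_j$ belongs to $w_j$ in the $j$th subsystem, with the addition to the field of $w_j$ omitted. That vertex has degree at most $d-1$. Since $f$ is real at real arguments,

$$|\operatorname{Im}u|\le(d+1)\rho+k(\kappa\eta_0+\rho),$$

which proves the claim.

The identity $\log Z=y_v+\log Z_0+\log(1+e^{-2u})$ now defines the holomorphic extension recursively. Its derivative in $\vartheta_v$ is $\tanh u$. Its derivative in $\vartheta_{vw}$ is

$$\sum_{s=\pm1}s\,\frac{1+s\tanh u}2\,\tanh u^{(s)},$$

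where $u^{(s)}$ belongs to $w$ after fixing $x_v=s$. Both have modulus at most $2$.

Finally, $|f(y,u)|\le|y|$, so all values in (3) are bounded. Replacing the values at recursion depth $t$ by zero preserves the bounds on imaginary parts and causes an error of at most $C((d-1)\kappa)^t$. Depth $t=C\log(p/\delta)$ suffices, at a total cost of $O(pd^t)$. ■

### 3.5 Derived Algorithm

**Algorithm 1** Debiased filtering

1. Recover the graph, collect the tosses, and compute $q^0$. If the graph has degree above $d$ or a record is short, return zero for all estimates.
2. Draw $pn$ independent vectors $\zeta$ from (1). For each, form $\vartheta=\Gamma\operatorname{atanh}(q^0+\zeta)$.
3. Let $\widehat\theta$ be the average of $\operatorname{Re}\vartheta$.
4. If $\beta<\beta_c$, let $\widehat F$ be the average of $\operatorname{Re}\log Z(\vartheta)$, evaluated within $1/n$ by Lemma 3. Otherwise let $\widehat F=\log Z(\Gamma\operatorname{atanh}q^0)$. Clip $\widehat F$ to $[0,(W+1)p]$, using zero if it is undefined.
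5. Assign each new observation $x$ the score $\widehat F-H_{\widehat\theta}(x)$.

Steps 1–3 take polynomial time for every $\beta$, and so does step 4 when $\beta<\beta_c$. Step 5 takes $O(pd)$ operations.

**Theorem 1 (Upper bounds)** *There is a constant $C_0$ such that, for $n\ge C_0\log p$ and every $\theta\in\Theta_p$:*

*(a) For every $\beta$ and every fixed $x$, $\ \mathbb E(H_{\widehat\theta}(x)-H_\theta(x))^2\le Cp/n$.*

*(b) If $\beta<\beta_c$, then $\mathbb E(\widehat F-\log Z(\theta))^2\le Cp/n$.*

*(c) If $\beta\ge\beta_c$, then $\mathbb E(\widehat F-\log Z(\theta))^2\le C(p/n+p^2/n^2)$.*

*Hence $R$ and $R_Z$ are at most $C\sqrt{p/n}$ when $\beta<\beta_c$, and at most $C(\sqrt{p/n}+p/n)$ in general.*

*Proof:* A wrong graph, a short record, or a pilot error above $r/2$ occurs with probability at most $Cpe^{-cn}$. All estimates and targets are $O(p)$. These events therefore contribute at most $Cp^3e^{-cn}\le Cp/n$ if $C_0$ is large.

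Choose $\sigma$ small enough that the pilot's polydisc stays a constant distance inside the unit polydisc. For (a), apply Lemma 2 to $G(z)=H_{\Gamma\operatorname{atanh}z}(x)$. For (b), decrease $\sigma$ so that $\|\Gamma\operatorname{atanh}z-\theta\|_\infty<\rho$ on the polydisc, and apply Lemmas 2 and 3 to $G(z)=\log Z(\Gamma\operatorname{atanh}z)$. In both cases $G$ varies by $O(p)$ over the polydisc. Using $pn$ draws in place of $\mathbb E_\zeta$ thus adds variance $O(p/n)$.

For (c), the errors $e_j=\operatorname{atanh}q_j^0-\lambda_j$ are independent and bounded. The clipping points are a constant distance from $q_j$, so Taylor's theorem gives $|\mathbb Ee_j|+\mathbb Ee_j^2\le C/m$. For some coefficients $|a_j(x)|\le C$, the plug-in error is

$$\log\sum_x\mathbb P_\theta(x)\exp\Big(\sum_ja_j(x)e_j\Big).$$

Jensen's inequality in $x$ bounds its mean below by $-CM/m$. Jensen's inequality in $e$, together with $\mathbb E\exp(a_j(x)e_j)\le \exp(C/m)$, bounds its mean above by $CM/m$. Its partial derivatives in the $e_j$ are bounded, so Efron–Stein bounds its variance by $CM/m$. ■

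The guarantee holds for each fixed $x$, so it covers anomalous observations as well as ordinary ones.

## 4 Limits of Likelihood Estimation

### 4.1 Outline of Approach

I now show that the term $p/n$ is essentially unavoidable when $\beta>\beta_c$. The construction splits the network into blocks that are only slightly larger than $n$. Each block has more than $n$ macroscopic states, indexed by the words of a Hadamard code. Tiny external fields can change the weights of these states separately. I choose two priors on the fields that produce almost the same data but shift each block's $\log Z$ by a constant.

The two-state components are Sly's gadgets [7], and moment matching is a standard method in entropy estimation [20], [21]. The additional difficulty here is that the spins reveal information about a state's weight beyond how often that state occurs. The priors must hide both kinds of information.

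In sections 4.2–4.5, assume $\beta>\beta_c$. Fix $\epsilon\in(0,1)$ and suppose $n\le p^{1-\epsilon}$. For a sufficiently small constant $\eta>0$, set

$$L=\lceil p^\eta\rceil,\qquad K=\lceil60/\eta\rceil,\qquad N=2^J\in[nL,2nL).$$

Here $p$ is sufficiently large, so $N\le p$. Constants may also depend on $\eta$, except for the exponents in bounds of the form $L^C$.

### 4.2 Gadgets

**Lemma 4 (Two-phase gadget, from Cai et al. [22], Definitions 6–7 and Lemma 9)** *There is a constant $\mu\in(0,1)$ with the following property. For every $t\ge1$ and $\delta\in(0,1)$, some graph of size polynomial in $t/\delta$ and degree at most $d$ has $t$ terminals of degree at most $d-1$ whose law, under couplings $-\beta$ and zero fields, is*

$$\tfrac12\big(Q(x)+Q(-x)\big)w(x),\qquad w(x)=w(-x),\qquad|w(x)-1|\le\delta.$$

*Here $Q$ is the law of independent spins of mean $\mu$.*

This is the cited result restricted to its positive terminals. It is stated there with two distinct means $\mu_\pm$. At zero field every spin has mean zero, so letting $\delta\to0$ forces $\mu_-=-\mu_+$. Spin-flip symmetry then makes $w$ even. Isolated vertices can be discarded.

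**Lemma 5 (Exact parity links)** *For $k=1,2,3$, one can multiply the weight of $k$ terminal spins by a constant multiple of $1+\kappa_kx_1\cdots x_k$, where $\kappa_k\in(0,1)$. This uses at most one new edge per terminal, at most 13 new vertices of degree three, couplings $\pm\beta$, and fields in $\{0,\pm h\}$.*

*Proof:* For $k=1$ use a field, and for $k=2$ use an edge.

For $k=3$, name the terminals $x_2,x_3,x_4$. Take spins $u_1,\dots,u_4$ with field $-h$. For each pair $ij$, join a new spin $z_{ij}$ to $u_i$ and $u_j$ with coupling $\beta$. For each partition $\{1,j\}\cup\{i,l\}$ of $\{1,2,3,4\}$, join a new spin $y_j$ to $x_j$ and $z_{1j}$ with coupling $\beta$, and to $z_{il}$ with coupling $-\beta$.

A double transposition of $\{1,2,3,4\}$ exchanges the two halves of exactly two of these partitions. Applying it to the $u$ and $z$ spins, and flipping $x_j,y_j$ for those two partitions, preserves the Hamiltonian. The summed weight is therefore invariant under flipping any two terminals, so it has the form $a_0+a_1x_2x_3x_4$. Positivity gives $|a_1|<a_0$.

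Put $t=\tanh\beta$. Summing over the $y$ and $z$ spins shows that $a_1$ is a positive multiple of $\sum_ue^{-h\sum_iu_i}g_2g_3g_4$, where

$$g_j=(u_1+u_j)(1+t^2u_iu_l)-(u_i+u_l)(1+t^2u_1u_j).$$

The product $g_2g_3g_4$ vanishes when $u$ has an even number of minus signs. It equals $-8(1-t^2)^3$ when there is one and $8(1-t^2)^3$ when there are three. The sum is $64(1-t^2)^3\sinh2h>0$. ■

### 4.3 A Block with Many States

For $a,v\in\{0,1\}^J$, let $\chi_a(v)=(-1)^{a\cdot v}$. I first describe a system of logical bits in $\{-1,1\}$ and parity checks on them.

Each binary string $u$ of length at most $J$ carries bits $A_{u,1},\dots,A_{u,J}$ and $B_u$. Each string $v$ of length $J$ also carries a chain $B_{v,1},\dots,B_{v,K}$. Write $B_{v,0}=B_v$, and call $o_v=B_{v,K}$ an *output*. The checks are:

- $B_\emptyset=1$.
- For each string $u'$ of length $j\ge1$ with parent $u$: $\ A_{u',i}A_{u,i}=1$ for all $i$, and $B_{u'}B_u(A_{u',j})^{u'_j}=1$.
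- $B_{v,i}B_{v,i-1}=1$ along every chain.

There are at most $NL$ bits and at most $NL$ checks, and each bit is in at most four checks. An assignment is determined by the bits $A_{\emptyset,i}$ and its set of violated checks. Exactly $N$ assignments therefore violate any given set. The valid assignments have outputs $o=\chi_a$, one for each $a$.

Write $\widehat o(b)=N^{-1}\sum_vo_v\chi_b(v)$. An assignment with $k$ violations satisfies

$$\sum_b|\widehat o(b)|\le1+2k.\tag{4}$$

To see this, define $f_u(v)=B_u\prod_{i>|u|}(A_{u,i})^{v_i}$ on the subcube of strings extending $u$. If the checks between $u'$ and its parent $u$ hold, then $f_{u'}=f_u$ on the subcube of $u'$. Telescoping writes $v\mapsto B_v$ as $f_\emptyset$ plus at most one difference $f_{u'}-f_u$, restricted to a subcube, per violation. A signed character restricted to a subcube has Fourier $\ell_1$ norm $1$, so each difference costs at most $2$. A violation in a chain changes one output and also costs at most $2$. This proves (4).

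Now replace each bit by the gadget of Lemma 4, with $\delta=1/L$ and five groups of $L$ terminals. Each check takes one group from each of its bits and joins them with $L$ disjoint links from Lemma 5. One further group of each output is its *readout*. Wire all chains identically. The resulting block has degree at most $d$ and has between $N$ and $nL^{C_1}$ vertices, for a constant $C_1$. Choose $\eta$ small enough that $L^{C_1}\le p^\epsilon$.

Give gadget $g$ a latent phase $s_g\in\{-1,1\}$ that selects a term of the mixture in Lemma 4. Put $\omega_g=s_gx_g$, where $x_g$ denotes its terminal spins. After the other spins are summed out, the weight of $(s,\omega)$ is proportional to

$$\mathcal W(s,\omega)=\prod_gQ(\omega_g)w(\omega_g)\prod_{\text{checks }I}\prod_{l=1}^L\big(1+\kappa_{|I|}s_I\omega_{I,l}\big).\tag{5}$$

Here $s_I=\prod_{g\in I}s_g$, and $\omega_{I,l}$ is the product of the entries of $\omega$ in the $l$th link of $I$. All valid assignments $s$ have the same total weight and induce the same law $\nu$ on $\omega$.

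A *bundle* is either the set of terminals used by one check or a single group used by no check.

**Lemma 6 (Behavior of the readouts)**

*(a) Under $\nu$, the joint law of $\omega$ on the readouts is pointwise within a factor $1\pm p^{-10}$ of a product $\nu_*^{\otimes N}$. The law $\nu_*$ is within a factor $1\pm C/L$ of $L$ independent spins of mean $\mu$.*

*(b) If $s$ violates $k$ checks and $F\ge0$ depends only on the readout entries of $\omega$, then*

$$\sum_\omega\mathcal W(s,\omega)F\le e^{-cLk}\sum_\omega\mathcal W(\mathbf 1,\omega)F.$$

*Proof:* For (a), let $z_1,\dots,z_K$ be the values of $\omega$ on the bundles of one chain's checks, and let $z_{K+1}$ be its value on the readout. Sum out the unused groups. Consecutive $z_i$ then interact through a factor in $[1-1/L,1+1/L]$.

Given their first bundles, the $N$ chains are independent Markov chains with the same transition kernels. Any two rows of a kernel agree within a factor $1\pm C/L$. Changing $z_1$ thus changes the law of $z_K$ by at most $(C/L)^{K-1}$ in total variation. After one more step, the law of $z_{K+1}$ changes pointwise by a factor of at most $1\pm2(C/L)^{K-1}$.

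Take $\nu_*$ to be this law for one fixed value of $z_1$, and multiply the errors over the $N\le p$ chains. Every row of the last kernel is within a factor $1\pm C/L$ of independent spins of mean $\mu$, which gives the second assertion.

For (b), delete from both sums the factors $w$ of the gadgets in violated checks. There are at most $3k$ of them, so each sum changes by a factor of at most $2^{3k}$. The bundle of a violated check $I$ now separates from everything else. It contributes $(1-\kappa_{|I|}\mu^{|I|})^L$ on the left and $(1+\kappa_{|I|}\mu^{|I|})^L$ on the right. All other factors agree, and (b) follows for large $L$. ■

### 4.4 Hidden Fields

Let $\mu_*=\mu+O(1/L)$ be the $\nu_*$-mean of the average of $\omega$ over a readout. Let $Y_v$ be this average at output $v$, divided by $\mu_*$. Under $\nu_*$, the variable $Y_v$ has mean $1$, is bounded by $C$, and has variance at most $C/L$. For $|y|\le2$, the function $\psi(y)=\log\mathbb E_{\nu_*}e^{y(Y-1)}$ therefore satisfies

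$$0\le\psi(y)\le Cy^2/L,\qquad\psi'(y)=y\operatorname{Var}Y+O(y^2).\tag{6}$$

For $\ell\in[-1,1]^N$, put $\xi_v=N^{-1}\sum_b\ell_b\chi_b(v)$. Parseval's identity gives $\sum_v\xi_v^2\le1$. Apply the field $\xi_v/(L\mu_*)$ to each readout terminal of output $v$. These fields are smaller than $h$ in absolute value. They add to the Hamiltonian the term

$$\sum_v\xi_vo_vY_v=\langle\ell,T\rangle,\qquad T_b=\frac1N\sum_v\chi_b(v)o_vY_v,$$

where $o_v$ now denotes the phase of output $v$. For any fixed outputs $o$,

$$\log\mathbb E_{\nu_*^{\otimes N}}e^{\langle\ell,T\rangle}=\langle\ell,\widehat o\rangle+\sum_v\psi(\xi_vo_v),\tag{7}$$

and the last sum lies in $[0,C/L]$.

Define an ideal model $P_0^*$ by choosing $a$ uniformly, setting $o=\chi_a$, and independently drawing the readout entries of $\omega$ from $\nu_*^{\otimes N}$. Let $P_\ell^*$ have density $e^{\langle\ell,T\rangle}/Z_*(\ell)$ relative to $P_0^*$. By (7),

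$$\log Z_*(\ell)=\log\Big(\frac1N\sum_ae^{\ell_a}\Big)+O(1/L),\qquad e^{-1}\le Z_*(\ell)\le e^2.\tag{8}$$

**Lemma 7 (Comparison with the ideal model)** *Uniformly in $\ell$, the phases of the block are invalid with probability $O(p^{-10})$, and its readout spins are within $O(p^{-10})$ of their ideal law in total variation. Its log-partition function equals $\log Z_*(\ell)+O(p^{-10})$ plus a term independent of $\ell$.*

*Proof:* Divide all weights by $N\sum_\omega\mathcal W(\mathbf1,\omega)$. By Lemma 6(a), the valid phases and their readouts have the ideal weights up to a factor $1\pm p^{-10}$. By Lemma 6, (4) and (7), the invalid phases have total weight at most

$$2\sum_{k\ge1}(NL)^ke^{-cLk}e^{2+2k}\le p^{-10}.$$

All three assertions follow from (8). ■

### 4.5 Two Indistinguishable Priors

**Lemma 8 (Hiding the partition function)** *There are a constant $\gamma>1$, an integer $D\ge p/(2nL^{C_1})$, a number $F_0$, and two priors on $\Theta_p$, indexed by $i=0,1$, with the following properties. The induced laws of $n$ observations are within $O(p^{-8})$ in total variation. Under prior $i$, with probability $1-o(1)$,*

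$$\big|\log Z(\theta)-F_0-iD\log\gamma\big|\le\tfrac14D\log\gamma.\tag{9}$$

*All models in the two priors have the same graph and couplings.*

*Proof:* Let $\pi_0$ be uniform on $[-1,1]$. The functions $x^je^{kx}$, for $0\le j,k\le K$, are linearly independent. They therefore have a dual basis of bounded functions in $L^2(\pi_0)$. If $\gamma>1$ is close enough to $1$, perturbing the density along this basis produces a probability measure $\pi_1$ with

$$\int x^je^{kx}\,d\pi_1=\gamma^k\int x^je^{kx}\,d\pi_0\qquad(0\le j,k\le K).$$

Put $\Lambda_i(y)=\int e^{yx}d\pi_i$. By Taylor's theorem, for each integer $0\le k\le K$ and $|y-k|\le1$,

$$\Lambda_1(y)/\Lambda_0(y)=\gamma^k\big(1+O(|y-k|^{K+1})\big).\tag{10}$$

For one block, use the prior

$$\Pi_i(d\ell)\propto Z_*(\ell)^n\,\pi_i^{\otimes N}(d\ell).$$

Let $\Sigma_b$ be the sum of $T_b$ over $n$ ideal observations. The factor $Z_*^n$ cancels the normalization of the likelihood. Under $\Pi_i$, the density of the ideal data relative to $(P_0^*)^{\otimes n}$ is therefore proportional to

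$$\prod_b\Lambda_i(\Sigma_b).\tag{11}$$

Next I show that each $\Sigma_b$ is close to a small integer. Fix $\ell$, and let $n_b$ count the observations with $a=b$. Each state has probability at most $e^3/N$, so

$$\Pr(n_b>K)\le(e^3/L)^{K+1}.$$

Given $a$, the $Y_v$ are independent, and

$$T_b-\mathbf 1\{a=b\}=\frac1N\sum_v\chi_b(v)\chi_a(v)(Y_v-1).$$

By (6), the conditional mean of this difference is

$$\frac1N\sum_v\chi_b(v)\chi_a(v)\psi'(\xi_v\chi_a(v))=\frac{\ell_b\operatorname{Var}Y}N+O\Big(\frac1N\sum_v\xi_v^2\Big)=O(1/N).$$

Given all $n$ states, $\Sigma_b-n_b$ is thus a sum of $nN$ independent terms bounded by $C/N$, with mean $O(1/L)$. Hoeffding's inequality gives

$$\Pr(|\Sigma_b-n_b|>L^{-1/4})\le2e^{-c\sqrt L}.$$

Consequently, for every $\ell$, the event

$$\mathcal G=\{n_b\le K\text{ and }|\Sigma_b-n_b|\le L^{-1/4}\text{ for all }b\}$$

has probability at least $1-p^{-10}$.

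Since $\sum_bn_b=n$, (10) shows that on $\mathcal G$ the ratio of the two products (11) is

$$\gamma^n\big(1+O(NL^{-(K+1)/4})\big)=\gamma^n\big(1+O(p^{-10})\big).$$

The two densities are therefore proportional on $\mathcal G$, up to this relative error. Both give $\mathcal G$ probability at least $1-p^{-10}$, so the proportionality constant is $1+O(p^{-10})$. Their total variation distance is $O(p^{-10})$.

In the actual block, the conditional law of the remaining spins given the readout spins does not depend on $\ell$. By Lemma 7, the two laws of $n$ complete observations of the block are within $O(np^{-10})$.

Under $\pi_i^{\otimes N}$, Hoeffding's inequality puts $\log(N^{-1}\sum_ae^{\ell_a})$ within $\frac15\log\gamma$ of $\log\Lambda_i(1)$, except with probability $2e^{-cN}$. By (8), passing to $\Pi_i$ multiplies probabilities by at most $e^{3n}$. Since $N\ge nL$, the exceptional probability remains below $p^{-10}$. Also $\Lambda_1(1)=\gamma\Lambda_0(1)$. By (8) and Lemma 7, the block's log-partition function is then within $\frac14\log\gamma$ of a fixed number plus $i\log\gamma$.

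Finally, fit as many disjoint blocks as possible into the $p$ vertices, and call their number $D$. Draw their vectors $\ell$ independently from $\Pi_i$, and leave the other vertices isolated with zero field. Summing the bounds over the blocks proves the lemma. ■

### 4.6 Minimax Bounds

**Theorem 2 (Lower bounds)**

*(a) For every $\beta$ and $n\ge1$, $\ R(n,p)\ge c\sqrt{p/n}+cpe^{-Cn}$ and $R_Z(n,p)\ge c\sqrt{p/n}$.*

*(b) If $\beta>\beta_c$, then for every $\epsilon>0$ there is $c_\epsilon>0$ such that, for all $n\ge C_0\log p$,*

$$\min\{R(n,p),R_Z(n,p)\}\ge c_\epsilon\Big(\sqrt{\frac pn}+\frac{p^{1-\epsilon}}n\Big).$$

*Proof:* For (a), use models with no edges. Let $b=\min\{h,1/(4\sqrt{n+1})\}$, and choose the fields independently and uniformly from $\{-b,b\}$. By Pinsker's inequality, the two possible laws of $n+1$ observations of one spin are within $1/4$ in total variation. Each field therefore has expected posterior variance at least $cb^2$. The fields are independent under the posterior, and the score is a constant minus $\sum_i\theta_iX(i)$, where $X(i)$ is the $i$th spin of $X$. Hence $R^2\ge cpb^2$.

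For $R_Z$, compare all fields equal to $h$ with all fields equal to $h-b/(2\sqrt p)$. The data laws are within $1/4$ in total variation, while $\log Z$ differs by at least $cb\sqrt p$.

For the exponential term, let $t=\tanh h$, and take $n+3$ equally spaced points $q_0,\dots,q_{n+2}$ from $t/2$ to $t$. Draw the spin means independently, giving $q_k$ probability $2^{-n-1}\binom{n+2}k$. Use even $k$ in one prior and odd $k$ in the other. The priors agree on moments up to order $n+1$, so the $n+1$ observations have the same law under both.

The expected score of a spin with mean $q$ is its entropy $g(q)$, and $g''(q)=-1/(1-q^2)$. Thus $|g^{(n+2)}|\ge n!\,t/4$ on $[t/2,t]$. By the mean value theorem for finite differences, the two expected scores differ by at least

$$p\,2^{-n-1}\Big(\frac t{2(n+2)}\Big)^{n+2}\frac{n!\,t}4\ge cpe^{-Cn}.$$

Any estimator has the same expectation under both priors, which proves (a).

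For (b), we may assume $\epsilon<1$. If $p$ is bounded or $n>p^{1-\epsilon}$, part (a) suffices. Otherwise, Lemma 8 shows that every estimator of $\log Z$ errs by at least $\frac14D\log\gamma$ with probability at least $\frac12-o(1)$ under one of the priors. This gives the bound for $R_Z$.

Any score estimator $\widehat S$ yields the estimator $\widehat S+H_{\widehat\theta}(X)$ of $\log Z$. By Theorem 1(a) and part (a),

$$R_Z(n+1,p)\le R(n,p)+C\sqrt{p/n}\le CR(n,p),$$

which gives the bound for $R$. ■

Since $R$ is nonincreasing in $n$, Theorems 1 and 2 establish the phase transition. For each fixed $\delta>0$,

$$\min\{n:R(n,p)\le\delta\sqrt p\}=\begin{cases}\Theta(\log p)&\text{if }\beta<\beta_c,\\ p^{1/2+o(1)}&\text{if }\beta>\beta_c.\end{cases}$$

## 5 Anomaly Detection

### 5.1 Problem Formulation

Suppose an expert calls $x$ anomalous exactly when $S_\theta(x)>\tau$. The *error* of a detector is its probability of disagreeing with the expert on the new observation $X$. A detector without feedback is told $\tau$. A detector with feedback is not told $\tau$, but may request the labels of past observations, as in [1], [2].

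To exclude nearly constant scores, this section considers models in which at least $p/2$ vertices have a neighbor. The models of Lemma 8 satisfy this condition.

**Lemma 9 (Spread of the score)** *For such models, every real $t$ and every $u\ge0$,*

$$\Pr(|H_\theta(X)-t|\le u)\le C(u+1)/\sqrt p.$$

*Proof:* Choose a set $I$ of at least $cp$ non-isolated vertices at pairwise distance at least four, and select one neighbor of each. Given all other spins, the selected neighbors are independent. Flipping one changes the local field of its partner in $I$ by at least $2\alpha$ and affects no other vertex of $I$. Hence, except with probability $e^{-cp}$, at least $cp$ vertices of $I$ have $|\phi_i|\ge\alpha$.

This event depends only on spins outside $I$. Given those spins, $H_\theta$ is a constant plus $\sum_{i\in I}\phi_ix_i$. On the event, this is a sum of bounded independent terms with variance at least $cp$. The Berry–Esseen theorem completes the proof. ■

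Consider an estimate of $H_\theta(X)$ or $S_\theta(X)$ with root mean square error $s\sqrt p$. By Chebyshev's inequality and Lemma 9 with $u=s^{2/3}\sqrt p$, it falls on the wrong side of any given threshold with probability at most

$$C(s^{2/3}+p^{-1/2}).\tag{12}$$

### 5.2 The Value of Feedback

The lower bound uses one more published result. For a positive law on a finite product space, let $c_{jk}$ be the largest total variation change in the conditional law of coordinate $j$, given all other coordinates, caused by changing coordinate $k$.

**Lemma 10 (Concentration under weak dependence, from Külske [23])** *Suppose all row and column sums of $(c_{jk})$ are at most $1/2$, and changing coordinate $j$ changes a function $F$ by at most $a_j$. Then, for an absolute constant $c$,*

$$\Pr(|F-\mathbb EF|\ge t)\le2\exp\Big(-ct^2\Big/\sum_ja_j^2\Big).$$

**Theorem 3 (Detection with and without feedback)** *Fix $\delta,\epsilon\in(0,1/2)$ and let $p\to\infty$.*

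*(a) Without feedback, error at most $\delta$ is achievable with $O(\log p)$ observations if $\beta<\beta_c$, and with $O_\delta(\sqrt p)$ observations for every $\beta$.*

*(b) If $\beta>\beta_c$, every detector without feedback that uses at most $p^{1/2-\epsilon}$ observations has error at least $\frac12-o(1)$ for some $\theta$ and $\tau$. This holds even if the graph and couplings are known.*

*(c) For every $\beta$, a polynomial-time detector with $O(\log p)$ observations and $O(\log(1/\delta))$ labels has error at most $\delta$.*

*Proof:* Part (a) follows from Theorem 1 and (12).

For (b), apply Lemma 8 with $n=\lfloor p^{1/2-\epsilon}\rfloor+1$, counting $X$ among the observations. It remains to show that fluctuations of the Hamiltonian cannot mask the gap (9).

Consider one block with $\ell=0$, conditioned on valid phases, and let $H^0$ be its Hamiltonian. Given $(s,\omega)$, the contributions of the gadgets and links to $H^0$ are independent. There are at most $NL^C$ of them, each bounded by $L^C$. A gadget's conditional mean contribution is even in its terminals. A link's depends only on the product of its terminals, by the symmetry in Lemma 5. Thus $\mathbb E[H^0\mid s,\omega]$ is a function of $\omega$ alone, and changing one bundle changes it by at most $L^C$.

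By (5), each bundle interacts with a bounded number of others, and only through at most three factors $w$. With bundles as coordinates, the row and column sums in Lemma 10 are therefore $O(1/L)$. That lemma and Hoeffding's inequality give

$$\mathbb E(H^0-\bar H)^4\le(NL^C)^2,$$

where $\bar H$ is the mean under this conditioned law.

Now turn on any $\ell\in[-1,1]^N$. Conditioned on valid phases, the new law has a density with bounded second moment, by Lemma 6(a) and (7) applied to $2\ell$. The added term satisfies $|\langle\ell,T\rangle|\le C\|\xi\|_1\le C\sqrt N$. Invalid phases have probability $O(p^{-10})$, and the Hamiltonian is always $O(p)$. By Cauchy–Schwarz, the block's Hamiltonian has mean square distance at most $NL^{C_2}$ from $\bar H$, uniformly in $\ell$, for a constant $C_2$ independent of $\eta$.

The blocks are independent under each prior, and $DN\le p$. Hence $H_\theta(X)$ has variance at most $pL^{C_2}$ under each prior. Let $\bar H_i$ be its mean under prior $i$. By Theorem 1(a), the observable statistic $H_{\widehat\theta}(X)$ lies within $C\sqrt{pL^{C_2}}$ of $\bar H_i$ with probability at least $0.9$. Its laws under the two priors are $o(1)$ apart, so

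$$|\bar H_0-\bar H_1|\le C\sqrt{pL^{C_2}}.$$

For small enough $\eta$, we have $\sqrt{pL^{C_2}}=o(D)$. Set

$$\tau=F_0-\bar H_0+\tfrac12D\log\gamma.$$

By (9), with probability $1-o(1)$ the observation $X$ is normal under prior $0$ and anomalous under prior $1$. The data laws are $o(1)$ apart, which proves (b).

For (c), compute $\widehat\theta$ from $\lceil C_0\log p\rceil$ observations, omitting step 4 of Algorithm 1. Draw $k=\lceil2/\delta\rceil$ more observations and sort them by $H_{\widehat\theta}$. By (12), with probability $1-o(1)$, each of these observations and $X$ is anomalous exactly when $H_{\widehat\theta}<\log Z(\theta)-\tau$.

On this event, binary search with $\lceil\log_2(k+1)\rceil$ labels finds the largest value $t$ of $H_{\widehat\theta}$ among the anomalous members of the $k$ observations. Put $t=-\infty$ if there are none. Flag $X$ when $H_{\widehat\theta}(X)\le t$. A mistake then requires $X$ to have the strictly largest value among all anomalous members of the $k+1$ observations. By exchangeability, this has probability at most $1/(k+1)<\delta/2$. ■

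## 6 Conclusions and Future Work

Likelihood-based anomaly detection extends to dependent individuals with only a logarithmic amount of history, but the role of feedback changes at $\beta_c$. Below the threshold, a debiased filter can estimate the likelihood on its own. Above it, the ranking of observations remains easy to learn, while the normalizing constant needs polynomially many observations. A few expert labels locate the decision boundary without estimating that constant.

The results also apply to volatile networks. Run on a sliding window, the detector of Theorem 3(c) regains its guarantee $O(\log p)$ observations after an arbitrary change, provided the network stays fixed over that window. In contrast, suppose the network is redrawn independently from an equal mixture of the priors in Theorem 3(b) every $p^{1/2-\epsilon}$ steps. Older data are then uninformative, and every detector without feedback has error at least $\frac12-o(1)$ at all times.

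Three questions remain open. The lower bound for $\beta>\beta_c$ is within a factor $p^\epsilon$ of the upper bound for every $\epsilon>0$, but I have not determined the exact subpolynomial factor. At $\beta=\beta_c$, the required history is only shown to lie between the orders $\log p$ and $\sqrt p$. Finally, the hard models use couplings and fields of both signs, and the answer may differ for networks in which all influences are positive.
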